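# Preemptive scheduling on uniform machines with release dates, deadlines and controllable processing times in subquadratic time

Claude

*Autonomous unpublished manuscript*

**Abstract** We study preemptive scheduling of $n$ jobs with individual release dates and deadlines on $m\le n$ uniform machines, where a job can be shortened at a linear cost. For polynomially bounded integer data, we decide feasibility and compute exact optimal processing times deterministically in $n^{1+o(1)}+\tilde O(n\sqrt m)$ time. The classical flow model has $\Theta(n^2m)$ arcs in the worst case. Our algorithm builds neither that network nor an explicit schedule. More generally, apart from almost-linear work, the problem reduces to polylogarithmically many simulations of a fixed-priority schedule, and such a simulation is itself a special case of the problem. Finally, we show that even with a common deadline, computing optimal processing times for $O(q^2)$ jobs and machines is at least as hard as multiplying two $q\times q$ matrices.

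**Keywords** Submodular optimization · Uniform machines · Controllable processing times · Network flows

**Mathematics Subject Classification** 90B35 · 90C27 · 68Q25

## 1 Introduction

The processing times that admit a preemptive schedule on uniform machines form a polymatroid. Minimizing the total compression cost is therefore a linear program over a polymatroid intersected with a box. Shioura, Shakhlevich and Strusevich [13] developed a decomposition algorithm for such programs and obtained the running time $O(nm\log n)$ for jobs with a common deadline. They proposed carrying their approach over to models in which both release dates and deadlines vary.

On uniform machines that model is solved by network flows, and the network alone may have $\Theta(n^2m)$ arcs. Without the box, in contrast, an optimal solution is found by a simple simulation: rank the jobs by weight, and at every moment run the $i$-th best available job on the $i$-th fastest machine. We call the resulting processing amounts a *greedy vector*.

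We show that the box costs almost nothing. All our results concern integer data bounded by a polynomial in $n$, except that the weights are arbitrary.

- The general problem reduces to polylogarithmically many computations of a greedy vector for $\tilde O(n)$ jobs, plus $n^{1+o(1)}$ further time (Theorem 4).
- Consequently, feasibility, optimal processing times and the minimum maximum lateness can each be determined in $n^{1+o(1)}+\tilde O(n\sqrt m)$ time (Theorem 5). This is at most $\tilde O(n^{3/2})$ for every $m$.
- Computing optimal processing times in $O(nm^{1/2-\epsilon})$ time would give a subcubic algorithm for matrix multiplication, and doing so in $n^{1+o(1)}$ time would give an almost-quadratic one. This holds already for a common deadline (Theorem 6).

The main idea is to keep only $\tilde O(n)$ numbers describing the current solution. From them we reconstruct, implicitly, a flow with a monotone structure. Monotonicity lets us approximate its residual network by one with a description of size $\tilde O(n)$, whatever the speeds are. An approximate solution in that network closes a $1/\mathrm{polylog}(n)$ fraction of the optimality gap.

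Section 2 reviews earlier work, and Sect. 3 reformulates the problem. Section 4 constructs the monotone flow, and Sect. 5 compresses its residual network. The scheduling results are proved in Sect. 6, and Sect. 7 lists open questions. An auxiliary flow algorithm is given in the Appendix.

## 2 Scheduling with release dates and deadlines: a review

The jobs of $N=\{1,\dots,n\}$ are to be processed on machines with speeds $s_1\ge\dots\ge s_m$. We assume that $m\le n$ and $s_1>0$, and put $s_i=0$ for $i>m$. Job $j$ must receive an amount $p(j)\in[\underline p(j),\overline p(j)]$ of processing within its *window* $[r(j),d(j)]$. Preemption is allowed. At any moment a job uses at most one machine, and a machine serves at most one job. The cost is $W=\sum_j w(j)x(j)$, where $x(j)=\overline p(j)-p(j)$ and $w(j)\ge0$. We refer to

$$Q\,|\,r(j),\ p(j)=\overline p(j)-x(j),\ C(j)\le d(j),\ pmtn\,|\,W$$

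as Problem (QW). To *solve* it means to output an optimal vector $\mathbf p$ or to report infeasibility. A schedule itself may need $\Omega(nm)$ preemptions [12], so in general it cannot be listed within our time bounds.

Throughout, dates, speeds and processing bounds are nonnegative integers of magnitude $n^{O(1)}$. Weights are only compared. We use a RAM with words of $O(\log n)$ bits, and $\tilde O$ hides powers of $\log n$.

*Individual deadlines.* Horn [8] modelled feasibility on identical machines as a flow problem. Martel [10] treated uniform machines by polymatroidal flows. Federgruen and Groenevelt [5] gave an ordinary network with $O(nm)$ vertices and $O(n^2m)$ arcs, and an $O(mn^3)$ algorithm. Parametric flows give the same bound for Problem (QW); see [11] and the survey [14]. Applying the algorithm of Chen et al. [3] to this network takes $(n^2m)^{1+o(1)}$ time, and the recent preprint of Wice [15] gives $\tilde O(n^2m)$ expected time.

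*Common deadline.* Sahni and Cho [12] handle fixed processing times in $O(nm+n\log n)$ time. The bound of [13] for controllable processing times is $O(nm\log n)$. Our bound is smaller whenever $m\ge n^{\epsilon}$ for a fixed $\epsilon>0$. The algorithms of [5,12–14] are strongly polynomial, whereas ours is not.

**Table 1** Running times for uniform machines

| Problem | Earlier bounds | This paper (polynomially bounded data) |
|---|---|---|
| Cost $W$, common deadline | $O(nm\log n)$ [13] | $n^{1+o(1)}+\tilde O(n\sqrt m)$ |
| Feasibility, arbitrary windows | $O(mn^3)$ [5], $\tilde O(n^2m)$ via [15] | $n^{1+o(1)}+\tilde O(n\sqrt m)$ |
| Cost $W$, arbitrary windows | $O(mn^3)$ [14], $\tilde O(n^2m)$ via [15] | $n^{1+o(1)}+\tilde O(n\sqrt m)$ |

## 3 Submodular and network reformulations

### 3.1 The rank function and greedy vectors

The release dates and deadlines divide time into *slots*. Let $\delta(t)$ be the length of slot $t$, and let $c_X(t)$ count the members of $X$ whose windows contain $t$. Put $S(k)=s_1+\dots+s_k$, and extend $S$ to real $x\ge0$ by linear interpolation.

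**Theorem 1** (cf. [5,10]) *A vector $\mathbf p\ge 0$ admits a feasible schedule if and only if*

$$p(X)\le\varphi(X):=\sum_t\delta(t)\,S(c_X(t))\qquad\text{for all }X\subseteq N.$$

The *greedy vector* of a list $j_1,\dots,j_n$ gives job $j_k$ the amount $\varphi(\{j_1,\dots,j_k\})-\varphi(\{j_1,\dots,j_{k-1}\})$. Suppose that the lower bounds are zero, the upper bounds are large, and the weights are positive and strictly decreasing along the list. Then the greedy vector is the unique optimal solution of Problem (QW) [6].

Let $R(n,m)$, nondecreasing in $n$, bound the time needed to compute a greedy vector for polynomially bounded data. Write

$$T_R=\tilde O\big(n+R(\tilde O(n),m)\big).$$

The next proof balances direct computation against convolution, a device familiar from string matching [1].

**Lemma 1** *One can take $R(n,m)=\tilde O(n\sqrt m)$.*

*Proof* Let $b=\lceil\sqrt m\rceil$. Sort the $2n$ window endpoints and cut time at every $b$-th one. This gives $O(n/b)$ strips, each with $O(b)$ slots and at most $b$ jobs that cover it only partially. Of the jobs covering a whole strip, only the first $m$ in the list receive anything there. A sweep with a search tree finds them in $\tilde O(m)$ time per strip.

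Process these jobs in list order. A partial job takes $O(b)$ time. Between two consecutive partial jobs, let $a_c$ be the total length of the slots of the strip that are covered by exactly $c$ earlier partial jobs. The $i$-th covering job receives $\sum_{c=0}^b a_cs_{i+c}$. For $l$ consecutive values of $i$ this is one convolution, which takes $\tilde O(l+b)$ time. A strip therefore takes $\tilde O(m+b^2)$ time. □

### 3.2 Pieces and bins

Multiply all dates and processing bounds by $n^3$. Build a balanced binary tree whose leaves are the slots, and identify each node with its time interval. Each window is a disjoint union of $O(\log n)$ nodes. For each of these nodes, create a *piece* of the job with that node as its window. Let $E_\nu$ be the set of pieces at node $\nu$ and $E$ the set of all pieces, so that $|E|=O(n\log n)$.

For each slot $t$ and each $i\le m$, introduce $\delta(t)(s_i-s_{i+1})$ *bins* of *height* $i$. The total number $M$ of bins is $n^{O(1)}$; they are never listed. A piece $e$ is *adjacent* to the bins of the slots in its window.

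A *packing* assigns a value $f(e,\eta)\in[0,1]$ to each adjacent pair so that no bin $\eta$ receives more than its height $h(\eta)$. Its *load vector* is given by $z(e)=\sum_\eta f(e,\eta)$. With $c_X(\eta)$ denoting the count in the slot of $\eta$, we have $\varphi(X)=\sum_\eta\min\{h(\eta),c_X(\eta)\}$. By Theorem 1 and the max-flow min-cut theorem, the schedulable vectors are exactly the job totals of load vectors.

Number the jobs so that $w(1)\ge\dots\ge w(n)$. Define a network $\mathcal N$ on the jobs, the pieces, the bins and one more vertex $o$. It has the following arcs:

- a *mandatory* arc $o\to j$ of capacity $\underline p(j)$ and unit profit $n+1$;
- an *optional* arc $o\to j$ of capacity $\overline p(j)-\underline p(j)$ and unit profit $n+1-j$;
- arcs of zero profit from each job to its pieces (capacity $M$), from each piece to its adjacent bins (capacity 1), and from each bin $\eta$ to $o$ (capacity $h(\eta)$).

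Let $V^*$ be the maximum profit of a circulation. A load vector $\mathbf z$ is *admissible* if its job totals are at most $\overline{\mathbf p}$. Its profit $V(\mathbf z)$ is obtained by filling each mandatory arc before the corresponding optional arc.

**Lemma 2** *Given an admissible $\mathbf z$ with $V^*-V(\mathbf z)<n^3$, Problem (QW) can be solved in $\tilde O(n)$ time.*

*Proof* For $0\le k\le n$, let $\sigma_k$ be the total flow on all mandatory arcs and on the optional arcs of jobs $1,\dots,k$. The profit equals $\sum_k\sigma_k$. Let $\sigma_k^*$ be the maximum of $\sigma_k$. It is a multiple of $n^3$, by integrality of maximum flows in the unscaled instance.

Augmenting paths never reduce the flow on an arc leaving the source, so a single circulation attains all the maxima. Hence $V^*=\sum_k\sigma^*_k$. It follows that rounding the value $\sigma_k$ of $\mathbf z$ up to a multiple of $n^3$ gives $\sigma_k^*$.

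The instance is feasible if and only if $\sigma^*_0=\underline p(N)$. For a feasible $\mathbf p$, with $w(n+1)=0$,

$$\sum_j w(j)\big(p(j)-\underline p(j)\big)=\sum_{k=1}^n\big(w(k)-w(k+1)\big)\big(\sigma_k-\underline p(N)\big).$$

Thus $p(j)=\underline p(j)+\sigma^*_j-\sigma^*_{j-1}$ is optimal, and it remains to undo the scaling. □

## 4 Monotone packings

In this section we are given an integer load vector $\mathbf z$, but no packing that produces it. We construct a particular such packing, moving from the leaves of the tree to the root.

### 4.1 Construction

Suppose that the pieces at the proper descendants of $\nu$ have been packed with their prescribed loads. For a bin $\eta$ in $\nu$, let $y_\nu(\eta)\ge 0$ be its *free space*, that is, its height minus its present contents. We maintain a threshold $\theta_\nu(e)\ge0$ for each of these pieces such that, for adjacent pairs,

$$y_\nu(\eta)>\theta_\nu(e)\ \Rightarrow\ f(e,\eta)=1,\qquad y_\nu(\eta)<\theta_\nu(e)\ \Rightarrow\ f(e,\eta)=0. \tag{1}$$

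At a leaf this condition is vacuous. Summing over the bins in $\nu$, define

$$H_\nu(x)=\sum_\eta\min\{x,y_\nu(\eta)\},$$

$$\psi_\nu(x,Y)=\sum_\eta\min\{h(\eta),x+c_Y(\eta)\}=\sum_{t\subseteq\nu}\delta(t)\,S(x+c_Y(t)).$$

The function $H_\nu$ is concave, and it is constant for $x\ge m$. The following lemma evaluates it without reference to individual bins.

**Lemma 3** *For $x\ge0$ and $Y=\{e\mid\theta_\nu(e)\le x\}$,*

$$H_\nu(x)=\psi_\nu(x,Y)-z(Y),\qquad \big|\{\eta\mid y_\nu(\eta)>x\}\big|=\psi_\nu(\lfloor x\rfloor+1,Y)-\psi_\nu(\lfloor x\rfloor,Y).$$

*Proof* If $y_\nu(\eta)>x$, then by (1) every adjacent piece of $Y$ puts one unit into $\eta$. Hence $h(\eta)>x+c_Y(\eta)$, and the bin contributes $x$ and $1$ to the two right-hand sides.

If $y_\nu(\eta)\le x$, then only pieces of $Y$ use $\eta$. They put $h(\eta)-y_\nu(\eta)\le c_Y(\eta)$ into it. Hence $h(\eta)\le x+c_Y(\eta)$, and the contributions are $y_\nu(\eta)$ and $0$. □

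We also need a continuous form of the composite-processor rule of Gonzalez and Sahni [7].

**Lemma 4** *Let $F$ be a set of $g$ pieces, let $u$ be a nonincreasing function on $[0,g]$ with $O(g)$ steps, and let $K(x)=\int_0^xu$. Suppose that $z(X)\le K(|X|)$ for all $X\subseteq F$, with equality for $X=F$. Then $\tilde O(g)$ operations suffice to partition $[0,g]$ into sets $A_e$, $e\in F$, of measure 1 with $\int_{A_e}u=z(e)$. These sets consist of $O(g)$ intervals in total.*

*Proof* Take any $e\in F$. Since $K(1)\ge z(e)\ge K(g)-K(g-1)$, there is a smallest $x_0\in[0,g-1]$ with $K(x_0+1)-K(x_0)=z(e)$. Assign $[x_0,x_0+1]$ to $e$, delete this interval, and close the gap. The integral of the remaining function is $\min\{K(x),K(x+1)-z(e)\}$. It satisfies the hypothesis for $F\setminus\{e\}$, so we may continue.

Each deletion creates at most two new endpoints. Keep the remaining intervals in a balanced tree with subtree sums of lengths and integrals. Then $x_0$ is found by binary search among the breakpoints of $K(x)$ and $K(x+1)$. □

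We now pack $E_\nu$, dropping the index $\nu$ where possible. Let $e_1,\dots,e_g$ be its pieces in nonincreasing order of load, and put $Z_k=z(e_1)+\dots+z(e_k)$. For $x\ge0$, let $k(x)$ be the largest minimizer of

$$H(x+k)-Z_k,\qquad k=0,\dots,g. \tag{2}$$

By concavity $k(x)$ is nondecreasing, and $k(m)=g$. Put $\xi_k=\min\{x\ge0\mid k(x)\ge k\}$ for $1\le k\le g$; the minimum exists by continuity of $H$. A *group* is a maximal set of indices $\{a+1,\dots,b\}$ that share one value $\xi_k=\xi$.

Both $a$ and $b$ minimize (2) at $x=\xi$. Indeed, $k(\xi)=b$. If $\xi>0$, then $k(x)=a$ just to the left of $\xi$, and continuity applies. If $\xi=0$, then $a=0$ and we need $H(k)\ge Z_k$. This follows from Lemma 3, because every load vector satisfies $z(Y)+Z_k\le\psi(k,Y)$.

Consequently, the nonincreasing numbers

$$u_k=H(\xi_k+k)-H(\xi_k+k-1)$$

satisfy $u_{a+1}+\dots+u_k\ge Z_k-Z_a$ within each group, with equality for $k=b$.

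**Procedure Pack($\nu$)**

**Step 1.** Compute $\xi_1,\dots,\xi_g$.

**Step 2.** For each group, apply Lemma 4 on $[a,b]$ to its pieces and to the function that equals $u_k$ on $(k-1,k)$. Let $D(e,k)$ be the measure of $A_e\cap[k-1,k]$.

**Step 3.** Let $\lambda_k(y)$ be the measure of $[0,y]\cap[\xi_k+k-1,\xi_k+k]$. For $e\in E_\nu$ define, implicitly,

$$f(e,\eta)=\sum_kD(e,k)\,\lambda_k(y_\nu(\eta)),\qquad T_\nu(y)=y-\sum_k\lambda_k(y). \tag{3}$$

**Step 4.** Pass to the parent the threshold $T_\nu(\theta_\nu(e))$ for each previously packed piece $e$, and the threshold $\xi_k$ for $e_k$.

Call a rational number *short* if its numerator and denominator are $n^{O(1)}$.

**Lemma 5** *Procedure Pack gives each $e\in E_\nu$ the load $z(e)$, leaves free space $T_\nu(y_\nu(\eta))\ge0$ in bin $\eta$, and preserves* (1). *The function $T_\nu$ is nondecreasing. All thresholds and free spaces have denominators at most $M$, and all values $f(e,\eta)$ are short.*

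*Proof* We have $\sum_\eta\lambda_k(y(\eta))=u_k$, so the load of $e$ is $\sum_kD(e,k)u_k=z(e)$. The matrix $D$ is doubly stochastic, which gives the stated free space.

The intervals $[\xi_k+k-1,\xi_k+k]$ have disjoint interiors and occur in the order of $k$. Thus $T$ is nondecreasing, $T(0)=0$, and $T=\xi_k$ on the $k$-th interval. Monotonicity preserves (1) for the earlier pieces. Now consider a new piece with threshold $\xi$. If $T(y)>\xi$, then $y$ lies above all intervals of its group, and $f=1$. If $T(y)<\xi$, then $y$ lies below all of them, and $f=0$.

By Lemma 3, the linear parts of $H$ have integer intercepts and integer slopes in $[0,M]$. A positive $\xi$ is the crossing point of two such lines with different slopes, namely those representing (2) for $k=a$ and $k=b$ just to its left. Its denominator is therefore at most $M$. The same holds for all free spaces and thresholds, since $T(y)$ is either some $\xi_k$ or $y$ minus an integer.

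Within one group, the numbers $u_k$ share the denominator of $\xi$. Every function arising in Lemma 4 is a minimum of copies of the initial $K$, shifted horizontally and vertically by integers. Hence every cut point $x_0$ is short. Closing gaps moves an integer either to an integer or to an earlier cut point shifted by an integer. So each partial sum $\sum_{k\le l}D(e,k)$ is short. By (3), $f(e,\eta)$ interpolates two such sums with a short coefficient. □

Let $y_o(\eta)$ be the free space after the root has been packed. Formula (3) and Lemma 5 give the property that we shall use.

**Monotonicity.** *Let $e$ be a piece at a node $\mu$ or at an ancestor of $\mu$. Over the bins in $\mu$, both $f(e,\eta)$ and $y_o(\eta)$ are nondecreasing functions of the single number $y_\mu(\eta)$.*

### 4.2 Analysis of time complexity

A *query* $(\nu,x)$, with $x$ short, asks for the two quantities in Lemma 3. We may assume that $x\le m$. A *batch* consists of $\tilde O(n)$ queries at nodes whose thresholds are known.

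**Lemma 6** *A batch can be answered in $T_R$ time.*

*Proof* Treat each depth of the tree separately, so that the nodes are disjoint. The function $\psi_\nu(\cdot,Y)$ is linear between integers, so we need its values at $i=\lfloor x\rfloor$ and $i=\lfloor x\rfloor+1$. We handle these two choices separately, in the same way.

Sort the queries at $\nu$ by $x$. Then both $i$ and $Y$ are nondecreasing. Let $i_1<i_2<\cdots$ be the distinct values of $i$ at $\nu$.

We build one list of $\tilde O(n)$ jobs for all nodes. It contains $m+1$ *long* jobs, whose window is the whole horizon. Stage $l$ of node $\nu$ is inserted after exactly $i_l-(l-1)$ long jobs; this number is nonnegative and nondecreasing in $l$. The stage first lists, in order of thresholds, the pieces still missing from the largest set $Y$ queried with $i_l$. It ends with a *probe* job whose window is $\nu$. During the stage, long jobs and earlier probes together cover each slot of $\nu$ exactly $i_l$ times.

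Compute the greedy vector of this list for the nonincreasing speeds $s'_k=S(m)-S(k-1)$. The probe receives $S(m)\sum_{t\subseteq\nu}\delta(t)-\psi_\nu(i_l,Y)$, which gives the value for the largest $Y$. Compute it again for the original speeds. Now each piece of the stage receives its marginal contribution to $\psi_\nu(i_l,\cdot)$, and subtraction gives the values for the smaller sets. □

**Theorem 2** *For an integer load vector, the packing of Sect. 4.1 can be constructed implicitly in $T_R$ time. Afterwards:*

(i) *given $y_\mu(\eta)$, polylogarithmic time suffices to compute $y_o(\eta)$, the value $y_\nu(\eta)$ for an ancestor $\nu$, and $f(e,\eta)$ for a piece $e$ at $\mu$ or above;*

(ii) *given $\tilde O(n)$ pairs $(\mu,l)$, the $l$-th largest value of $y_\mu$ can be found for all pairs in $T_R$ time.*

*Proof* Process all nodes of one depth together. Steps 2–4 take $\tilde O(n)$ time per depth, since we store only the numbers $\xi_k$, the sets $A_e$ and the thresholds.

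For Step 1 we use bisection, restricting the candidates on each side as decomposition algorithms do [6,13]. Compute $k(0)$ directly. Starting from $(0,m]$, keep the intervals $(x',x'']$ with $k(x')<k(x'')$. At the midpoint of such an interval, only the indices from $k(x')$ to $k(x'')$ need be tested in (2). A round thus needs $O(|E_\nu|)$ queries at $\nu$, and is a single batch. After $O(\log n)$ rounds each interval is shorter than $M^{-2}$. It then contains just one fraction with denominator at most $M$, which is recovered by continued fractions.

Part (i) follows from (3), using binary search and stored prefix sums. The value in (ii) is the least $x\ge 0$ for which fewer than $l$ bins have $y_\mu(\eta)>x$. It is again found with $O(\log n)$ batches and continued fractions. □

## 5 Compression of the residual network

Let $\mathbf z$ be an admissible integer vector, packed as in Sect. 4. Let $\mathcal R$ be the residual network of the corresponding circulation in $\mathcal N$. The maximum profit in $\mathcal R$ is $V^*-V(\mathbf z)$.

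A simple cycle of positive profit leaves $o$ towards a job, so we delete the arcs from $o$ to bins. The remaining arcs at a bin $\eta$ are $e\to\eta$, $\eta\to e$ and $\eta\to o$. Their capacities are $1-f(e,\eta)$, $f(e,\eta)$ and $y_o(\eta)$, respectively.

### 5.1 Replacing bins by hubs

Let $\langle a\rangle$ denote $a$ rounded down to a power of two, with $\langle0\rangle=0$. For each node $\mu$ with $E_\mu\ne\emptyset$, sort its bins by $y_\mu$. Cut this sequence into maximal *runs* on which $\langle f(e,\cdot)\rangle$ and $\langle1-f(e,\cdot)\rangle$ are constant for all $e\in E_\mu$. Each of these functions is monotone and takes $O(\log n)$ values. Hence $\mu$ has $O(|E_\mu|\log n)$ runs.

The network $\mathcal C$ keeps $o$, the jobs, the pieces and the arcs of $\mathcal R$ among them. For each run and each $i\ge0$ such that the run has at least $2^i$ bins, it has two *hubs* of weight $2^i$.

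- The *upper hub* is represented by the $2^i$-th bin $\eta$ from the top of the run, the top being the end with the largest $y_\mu$. It has an arc of capacity $2^i\langle1-f(e,\eta)\rangle$ from each $e\in E_\mu$. It has an arc of capacity $2^i\langle f(e,\eta)\rangle$ to each piece $e$ at $\mu$ or above, and an arc of capacity $2^i\langle y_o(\eta)\rangle$ to $o$.
- The *lower hub* is represented by the $2^i$-th bin $\eta$ from the bottom. It has an arc of capacity $2^i\langle1-f(e,\eta)\rangle$ from each piece $e$ strictly above $\mu$, and an arc of capacity $2^i\langle f(e,\eta)\rangle$ to each $e\in E_\mu$.

There are $\tilde O(n)$ hubs.

**Lemma 7** *There is a known $\beta=O(\log^2n)$ with the following property. A feasible circulation of $\mathcal R$, divided by 2, can be rerouted feasibly in $\mathcal C$. A feasible circulation of $\mathcal C$, divided by $\beta$, can be rerouted feasibly in $\mathcal R$. Neither rerouting changes the flows on the common arcs.*

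*Proof* Split the flow through each bin $\eta'$ of $\mathcal R$ into paths $e\to\eta'\to v$.

Suppose first that $v=o$, or that $v$ is a piece at or above the node $\mu$ of $e$. Let the rank of $\eta'$ from the top of its run at $\mu$ lie in $[2^i,2^{i+1})$. Send the path through the upper hub of weight $2^i$, and let $\eta$ be its representative. At most $2^i$ bins are sent to this hub. Each of them lies in the same run as $\eta$ and has $y_\mu(\eta')\le y_\mu(\eta)$. The first fact bounds the flow on every entering arc by twice its capacity. By monotonicity, the second does the same for the leaving arcs.

Otherwise $v$ is a piece strictly below $e$. Use the lower hubs at the node of $v$, counting ranks from the bottom. Now monotonicity bounds the entering arcs, and constancy on the run bounds the leaving arcs.

Conversely, spread the flow through an upper hub of weight $2^i$ equally over the top $2^i$ bins of its run. Such a bin $\eta'$ has $y_\mu(\eta')\ge y_\mu(\eta)$, so monotonicity and constancy show that its share respects all its capacities. Treat lower hubs symmetrically. A bin receives shares from $O(\log n)$ hubs at each of $O(\log n)$ nodes, which gives $\beta$. □

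### 5.2 Bundles

The network $\mathcal C$ may still have many arcs. We describe them by complete bipartite graphs, as in the graph compression of Feder and Motwani [4], but with a capacity on every arc.

A *bundle* $(A,B,c)$, where $A$ and $B$ are disjoint vertex sets, stands for an arc of capacity $c$ and zero profit from each vertex of $A$ to each vertex of $B$. A *bundle network* consists of bundles and of individually listed *plain* arcs, which may have profits. Its *size* is the number of plain arcs plus the sum of $|A|+|B|$ over the bundles.

**Lemma 8** *In $T_R$ time, $\mathcal C$ can be written as a bundle network of size $\tilde O(n)$ with short capacities, in which the arcs shared with $\mathcal R$ are plain.*

*Proof* The boundaries of the runs are the ranks at which $f(e,\cdot)$ or $1-f(e,\cdot)$ crosses one of $O(\log n)$ powers of two. Find them by simultaneous binary searches over the ranks, using Theorem 2. The same theorem gives the free spaces of all representatives at all ancestors.

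Only the arcs between pieces and hubs need to be bundled. For each node $\nu$, each weight and each direction, list the hubs of that weight that are joined to $E_\nu$ in that direction. Sort the list by the value $y_\nu$ of the representatives. Each hub occurs in $O(\log n)$ lists.

For $e\in E_\nu$, the capacity is monotone along the list, and hence constant on $O(\log n)$ intervals. Split these into $O(\log^2n)$ dyadic intervals. For each dyadic interval and each positive capacity, form one bundle with all the pieces that use this pair. Every piece and every hub then lies in polylogarithmically many bundles. □

The next theorem is proved in the Appendix.

**Theorem 3** *Consider a bundle network of size at most $L$ whose capacities, reciprocal capacities and absolute profits are $L^{O(1)}$. Let $\Pi$ be the maximum profit of a feasible circulation. In deterministic $L^{1+o(1)}$ time one can find numbers on the plain arcs that are within $1/2$ of the flows of some feasible circulation with profit at least $(\Pi-1)/O(\log^6L)$.*

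## 6 Application to uniform machine scheduling

### 6.1 The algorithm

**Procedure Improve($\mathbf z$)**

**Step 1.** Construct the monotone packing of $\mathbf z$ and the bundle network $\mathcal C$.

**Step 2.** Apply Theorem 3. For each piece $e$, let $\zeta(e)$ be the computed net flow from its job to $e$, divided by $\beta$.

**Step 3.** Replace $z(e)$ by $\max\{0,\lfloor z(e)+\zeta(e)\rfloor-1\}$.

**Theorem 4** *For polynomially bounded integer data, Problem (QW) can be solved in $n^{1+o(1)}+\tilde O(R(\tilde O(n),m))$ time. The reduction is deterministic.*

*Proof* Let $\mathbf z$ be an admissible integer vector, and put $G=V^*-V(\mathbf z)$. By Lemma 7, the maximum profit in $\mathcal C$ is at least $G/2$. Transfer the circulation of Theorem 3 to $\mathcal R$ by the same lemma, and add it to the current circulation. This gives an admissible load vector $\mathbf z'$ with

$$|z'(e)-z(e)-\zeta(e)|\le1,\qquad V(\mathbf z')\ge V(\mathbf z)+\frac{G-2}{\gamma},\qquad\gamma=O(\log^8n).$$

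The vector produced in Step 3 is integer and nonnegative, and its components lie between $z'(e)-3$ and $z'(e)$. Decreasing loads preserves admissibility. The new gap is therefore at most

$$G-\frac{G-2}{\gamma}+3(n+1)|E|.$$

Start from $\mathbf z=\mathbf 0$, where $G=n^{O(1)}$. After $O(\gamma\log n)$ calls the gap is at most $3+3\gamma(n+1)|E|=\tilde O(n^2)$. This is below $n^3$ unless $n$ is bounded by a constant, in which case the problem is solved directly. Lemma 2 now applies. Each call takes $T_R+n^{1+o(1)}$ time, by Theorem 2, Lemma 8 and Theorem 3. □

Since computing a greedy vector is a special case of Problem (QW), the two problems have the same complexity up to the losses stated in Theorem 4.

**Theorem 5** *For polynomially bounded integer data, each of the following takes deterministic $n^{1+o(1)}+\tilde O(n\sqrt m)$ time: solving Problem (QW), deciding feasibility for fixed processing times, and computing the optimal value of $Q|r(j),pmtn|L_{\max}$.*

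*Proof* The first two claims follow from Theorem 4 and Lemma 1. For the third, assume as usual that the processing times are positive, and consider deadlines $d(j)+x$. Each $\varphi(X)$ is a continuous nondecreasing piecewise linear function of $x$, with integer coefficients and slopes at most $ns_1$. The least feasible $x$ is thus a short rational with denominator at most $ns_1$. It is recovered from $O(\log n)$ feasibility tests, each scaled to integer data. □

### 6.2 Dependence on the number of machines

**Theorem 6** *The product of two $q\times q$ integer matrices with entries of magnitude $q^{O(1)}$ can be obtained in $\tilde O(q^2)$ time from the optimal processing times of six instances of Problem (QW). These instances have a common deadline, polynomially bounded data, and $m=n\le4q^2$.*

*Proof* Let the matrices be $A$ and $B$, and let $q\ge2$. By adding a constant to its entries, we may assume that $A$ is positive. Take $q^2$ consecutive slots, arranged in $q$ *rows* of $q$ slots, where slot $k$ of row $i$ has length $A_{ik}$. The common deadline is the end of the last slot.

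We construct a list of jobs and ask for its greedy vector, with $m=n$. That vector is linear in the speeds. Any finite integer sequence is the difference of two positive nonincreasing ones, so two instances suffice to simulate an arbitrary sequence of speeds.

The list begins with one job released at the start of each slot. Every later job is released at the start of a row. At each later point of the list, slot $k$ of row $i$ is therefore covered by $o_i+k$ jobs, where the *offset* $o_i$ is initially $(i-1)q$. A job released at row $i$ receives

$$\sum_{l\ge i}\sum_kA_{lk}\,s_{o_l+k+1},$$

and it raises $o_i,\dots,o_q$ by one.

To *test* row $i$, append a job released at row $i$ and then, if $i<q$, a job released at row $i+1$. Take the amount of the first job under speeds $(s_c)$, and subtract the amount of the second under the shifted speeds $(s_{c-1})$. The later rows cancel, leaving $\sum_kA_{ik}s_{o_i+k+1}$.

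Let $(b_c)$ be the sequence of period $q^2$ with $b_{(j-1)q+k}=B_{kj}$. Suppose that $o_i=lq+\epsilon$ with $\epsilon\in\{0,1\}$. Then the test with $s_c=b_{c-1-\epsilon}$ returns the entry of $AB$ in row $i$ and column $1+(l\bmod q)$. Only three shifts of $(b_c)$ occur, so six instances suffice.

It remains to arrange the tests. Give row $i$ the targets $lq$ for $l=i-1,\dots,i+q-2$. Call a row *due* if its offset equals its first untested target or exceeds it by one. While untested targets remain, test the last due row; if no row is due, append a job released at row 1.

Each action raises an offset by at most two, and the offset of a due row does not change before that row is tested. Hence no target is missed. There are $q^2$ tests and at most $q^2$ other actions, so $n\le4q^2$. A segment tree storing the distances to the next targets generates the list in $\tilde O(q^2)$ time. □

Thus an $O(nm^{1/2-\epsilon})$ algorithm for the common-deadline problem of [13], with $0<\epsilon<1/2$, would multiply such matrices in $O(q^{3-2\epsilon})$ time. An $n^{1+o(1)}$ algorithm would multiply them in $q^{2+o(1)}$ time.

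## 7 Conclusions

For polynomially bounded data, optimizing processing times on uniform machines with arbitrary windows costs essentially as much as simulating one priority schedule. Three questions remain. Theorem 6 does not exclude an improvement of Lemma 1 by fast matrix multiplication, and any such improvement would carry over through Theorem 4. Theorem 6 also concerns optimization only, so deciding feasibility might be easier. Finally, we do not know whether our bound can be made strongly polynomial.

## Appendix: Proof of Theorem 3

We replace each bundle by stars with constraints that compare the congestions of two arcs. We then satisfy these constraints up to a constant factor by potential reduction along minimum-ratio cycles. This framework is due to Chen et al. [3]; a penalty with a logarithmic exponent was used within it by Liu [9].

### A.1 The data structure

Let the arcs of a graph have lengths $\ell(a)>0$ and gradients $g(a)$. A closed walk may traverse arcs in either direction, and a backward traversal changes the sign of the gradient. The *ratio* of the walk is its total gradient divided by its total length.

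**Theorem 7** (cf. [2, Sect. 3]) *For a graph with $\tilde O(L)$ arcs and polynomially bounded lengths, reciprocal lengths and gradients, there are $\kappa=L^{-o(1)}\le1$ and a deterministic data structure that maintains a circulation $\Delta$. After initialization in $L^{1+o(1)}$ time, it supports each of the following in amortized $L^{o(1)}$ time:*

(a) *change the length and gradient of an arc;*

(b) *find, implicitly, a closed walk whose ratio is at most $\kappa$ times the minimum ratio, and return its gradient and length;*

(c) *send a given amount of flow around that walk;*

(d) *read $\Delta(a)$ for an arc $a$, or the value of a fixed linear function of $\Delta$.*

*For a fixed $\varepsilon>0$, it also reports every arc $a$ whose flow has changed by $\varepsilon/\ell(a)$ since it was last reported or updated. The reports take total time $L^{o(1)}/\varepsilon$ times the total length-weighted flow sent.*

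Operations (a) and (b) are the fully dynamic minimum-ratio cycle structure of [2]. The flow operations use dynamic trees on its forest, as in the solver given there.

### A.2 Stars

Let $\Lambda=(1+\lfloor\log_2L\rfloor)^2$. Replace each bundle $(A,B,c)$ by at most $\Lambda$ *stars*, one for each pair of powers of two $1\le x\le|A|$ and $1\le y\le|B|$. A star consists of:

- a *central* arc between two new vertices, of capacity $4cxy$;
- a *spoke* from each vertex of $A$ to its tail, of capacity $8\Lambda cy$;
- a spoke from its head to each vertex of $B$, of capacity $8\Lambda cx$.

Together with the plain arcs, the stars form a graph $\mathcal G$ with $\tilde O(L)$ arcs. Write $u(a)$ for the capacity of $a$. The *congestion* of an arc is its flow divided by its capacity.

**Lemma 9** *Every feasible circulation of the bundle network yields a feasible circulation of $\mathcal G$, with the same flows on plain arcs, in which no spoke has larger congestion than its central arc.*

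*Proof* Consider one bundle. We must reproduce the row and column sums of a matrix in $[0,c]^{A\times B}$. The requirements are linear, so it suffices to treat a vertex of the polytope of these sums. A vertex maximizes a generic linear function of the sums. After sorting the rows and columns by their coefficients, it therefore comes from a matrix that equals $c$ on a staircase and 0 elsewhere. Here a staircase is a set of cells closed under decreasing either index.

Call star $(x,y)$ active if cell $(x,y)$ lies in the staircase. Divide the flow of each cell $(i,j)$ of the staircase equally among the active stars with $i<2x$ and $j<2y$. One such star is $(\langle i\rangle,\langle j\rangle)$.

An active star receives at least $c/\Lambda$ from each cell with $i\le x$ and $j\le y$, and at most $4cxy$ in total. Its central congestion thus lies in $[1/(4\Lambda),1]$. Its spokes carry at most $2cy$ or $2cx$, according to the side, so their congestion is at most $1/(4\Lambda)$. □

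### A.3 Potential reduction

Fix a target profit $P\ge1$. Add a loop $\tau$ with $u(\tau)=1$ and zero profit; it may be subdivided for the data structure. For a circulation $\Delta$, which may have either sign and is initially zero, define the variables

$$\chi_a=1+\frac{\Delta(a)}{u(a)}\quad\text{for each arc }a,\qquad\chi_0=1,\qquad\chi_*=1+\frac{\mathrm{profit}(\Delta)}P.$$

Let $\mathcal P$ consist of the pairs $(0,a)$ and $(a,\tau)$ for each arc $a$ of $\mathcal G$, the pair $(a,b)$ for each spoke $a$ with central arc $b$, and $L$ copies of $(\tau,*)$. Put

$$\omega_{ab}=\Big(\frac{\chi_a}{4\chi_b}\Big)^{\pi},\qquad\Phi=\sum_{(a,b)\in\mathcal P}\Big(\frac{\omega_{ab}}\pi-\ln\chi_a-\ln\chi_b\Big).$$

We decrease $\Phi$ until $\chi_*\ge\Omega$. Here $\Omega$ is a sufficiently large polynomial in $L$, and the integer $\pi=\Theta(\log L)$ is sufficiently large given $\Omega$. Let $\varepsilon$ be a sufficiently small constant multiple of $\kappa/\pi$, and let $\Gamma=\kappa\varepsilon/9$.

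We store approximations $\bar\chi_a$ and compute $\bar\omega_{ab}$ from them. For a circulation $C$, let $\rho_a$ be the change of $\chi_a$ caused by adding $C$, divided by $\bar\chi_a$. Let $D_a$ be the sum of $1+\bar\omega$ over the pairs that contain $a$. Define

$$g(C)=\sum_{(a,b)\in\mathcal P}\big(\bar\omega_{ab}(\rho_a-\rho_b)-\rho_a-\rho_b\big),\qquad\|C\|=\sum_aD_a|\rho_a|.$$

The linear form $g$ is the derivative of $\Phi$ at $\bar\chi$, and it supplies the arc gradients. The lengths are $\ell(a)=D_a/(u(a)\bar\chi_a)$, so that $\ell(C):=\sum_a\ell(a)|C(a)|=\|C\|-D_*|\rho_*|$.

In $g(C)$ the coefficient of $\rho_*$ is exactly $-D_*$, and that of any other $\rho_a$ is at most $D_a$ in absolute value. Hence

$$\|C\|\le|g(C)|+2\ell(C). \tag{4}$$

*A good cycle exists if $P\le\Pi$.* Apply Lemma 9 to an optimal circulation, and put one unit on $\tau$; call the result $C$. For each $(a,b)\in\mathcal P$, adding $C$ increases $\chi_a$ by a nonnegative amount that does not exceed the increase of $\chi_b$.

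If $\bar\chi_a\ge2\bar\chi_b$, then $\rho_a\le\rho_b/2$, and so $\rho_a-\rho_b\le-(\rho_a+\rho_b)/3$. Otherwise $\bar\omega_{ab}\le1/2$. In either case the pair contributes at most $-(1+\bar\omega_{ab})(\rho_a+\rho_b)/3$ to $g(C)$. Thus $g(C)\le-\|C\|/3\le-\ell(C)/3$, and some cycle of $C$ has ratio at most $-1/3$.

*One step.* Request a walk from the data structure. If its ratio exceeds $-\kappa/4$, abandon the target $P$. Otherwise send around it the circulation $C$ with $g(C)=-\Gamma$. The length-weighted flow sent is at most $4\Gamma/\kappa$, so (4) gives $\|C\|\le\varepsilon$.

After the step, inspect $\chi_*$ and the variables of all reported arcs. Also inspect an arc whenever its length or gradient is updated. If an inspection finds $|\chi_a-\bar\chi_a|\ge\varepsilon\bar\chi_a$, *refresh* $a$: set $\bar\chi_a=\chi_a$ and update the affected lengths and gradients.

Since $D_a\ge1$, these rules keep $|\chi_a-\bar\chi_a|\le3\varepsilon\bar\chi_a$ throughout every step. The true derivative of $\Phi$ along $C$ therefore differs from $g(C)$ by $O(\pi\varepsilon)\|C\|\le\Gamma/2$. So each step decreases $\Phi$ by at least $\Gamma/2$.

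*Number of steps.* We claim that after every step

$$\chi_a\le8\chi_b\qquad\text{for all }(a,b)\in\mathcal P. \tag{5}$$

If (5) holds before a step and $\chi_*<\Omega$, then all variables are at most $128\Omega$ after it. Since $\Phi\le|\mathcal P|$ initially, we obtain

$$\omega_{ab}\le\pi|\mathcal P|\big(1+2\ln(128\Omega)\big)\le2^\pi,$$

which is (5). In particular, all variables lie in $[1/512,128\Omega]$, so the lengths and gradients satisfy the bounds of Theorem 7. Also, $\Phi$ ranges over an interval of length $\tilde O(L)$. The number of steps is thus $J=\tilde O(L/\Gamma)=L^{1+o(1)}$.

*Number of updates.* Let $\deg(a)$ be the number of pairs that contain $a$. Refreshing $a$ requires $O(\deg(a))$ updates. This includes $a=\tau$ and $a=*$: only they affect $D_*$, and with it the profit terms of the gradients, and both have degree at least $L$.

Before each refresh of $a$, the values $|\rho_a|$ since the previous refresh sum to at least $\varepsilon$. Moreover $D_a\ge\deg(a)$, and the norms $\|C\|$ of all steps sum to at most $J\varepsilon$. Hence there are $O(J)$ updates, and the total time is $L^{1+o(1)}$. The estimates leave enough margin to round lengths, gradients and step sizes to $O(\log L)$ binary places.

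### A.4 The output

Suppose that the run ends with $\chi_*\ge\Omega$, and let $U=\sum_au(a)$. The positive vector $u+\Delta$ has the same vertex imbalances as $u$. It therefore decomposes into paths of total value at most $U$ and a circulation $F\ge0$. We have

$$u(a)\chi_a-U\le F(a)\le u(a)\chi_a,\qquad|F(a)-\Delta(a)|\le U.$$

For $\Omega$ large enough, the profit of $F$ is at least $\chi_*P/2$.

Consider a star whose central arc $b$ has $F(b)>0$. Give each arc of its bundle the product of the two corresponding spoke flows, divided by $F(b)$. This reproduces all row and column sums of the star. If $u(b)\chi_b\ge2U$, then $F(b)\ge2cxy\chi_b$, and by (5) each arc receives at most

$$\frac{(64\Lambda cy\chi_b)(64\Lambda cx\chi_b)}{2cxy\chi_b}=2^{11}\Lambda^2c\chi_b\le2^{17}\Lambda^2c\chi_*.$$

Otherwise each arc receives at most $F(b)<2U\le c\chi_*$, again for $\Omega$ large enough. Plain arcs satisfy $F(a)\le64u(a)\chi_*$.

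A bundle has at most $\Lambda$ stars. Division by $2^{17}\Lambda^3\chi_*$ therefore gives a feasible circulation of the bundle network with profit at least $P/(2^{18}\Lambda^3)$. We output $\Delta/(2^{17}\Lambda^3\chi_*)$ on the plain arcs, which is within $1/2$ of that circulation.

Finally, run the method for all powers of two $P$ from 1 up to a polynomial upper bound on $\Pi$, and keep the largest target that is not abandoned. If $\Pi\ge1$, this target exceeds $\Pi/2$. If all targets are abandoned, then $\Pi<1$ and we output zero. □
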